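# Local efficiency in the deconvolution of supersmooth densities with smooth noise

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Deconvolution; local minimax risk; obstacle problem; smooth noise; supersmooth densities.

*Abstract:* A supersmooth density of order $r$ is observed through known smooth noise of order $s$, subject to two regularity conditions met by the Laplace and gamma laws. We determine how far the rate-optimal kernel estimator can be improved near an interior point of the class. For $1<r\le2$, at a positive density with regular tails, the pointwise and $\mathbb L_2$ minimax risks over shrinking Hellinger balls (not too small) are asymptotically $\kappa^{2s+1}$ times those of the kernel estimator. The number $\kappa\in[2^{1/r-1},1]$ is given by an obstacle problem. One estimator attains all these constants and is nowhere asymptotically worse than the kernel estimator. At the normal law, for $r=2$ and polynomially shrinking balls, $\kappa<1$ under gamma noise or without noise, whereas $\kappa=1$ under Laplace noise. For $r\le1$ there is no gain at positive densities. For $r<1$, $s>1/2$ and a positive noise density, the pointwise rate on root-$n$ balls drops to $(\log n)^{2/r}/n$ inside any interval where the density vanishes.

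**Efficacité locale en déconvolution de densités super régulières**

*Résumé :* Sous deux conditions sur le bruit, nous calculons les constantes minimax locales, ponctuelle et $\mathbb L_2$, en toute densité positive, intérieure à la classe et à queues régulières. Pour $1<r\le2$, elles sont données par un problème d'obstacle et peuvent être inférieures à celles de l'estimateur à noyau.

## 1. INTRODUCTION

We observe $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where the two samples are i.i.d. and independent of each other, and the law of $\varepsilon$ is known. Write $\Phi^g(u)=\int e^{-iux}g(x)dx$ and $g^Y(y)=Eg(y-\varepsilon)$. The density $f$ of $X_j$ lies in
$$\mathcal A=\{f\text{ density}:\|f\|_{\mathcal A}^2\le L\},\qquad \|g\|_{\mathcal A}^2=\frac1{2\pi}\int|\Phi^g(u)|^2e^{2\alpha|u|^r}du,$$
with given $\alpha,L>0$ and $0<r\le2$. Two assumptions on the noise are in force throughout.

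**(N1)** $\Phi^\varepsilon(u)=Ee^{-iu\varepsilon}$ has no real zero and, for some $s\ge0$, $u^s\Phi^\varepsilon(u)$ has a limit of modulus $b>0$ as $u\to+\infty$.

**(N2)** Outside an interval $[-y_0,y_0]$, the noise has a density $f^\varepsilon$ with $\nu>s$ continuous derivatives, each bounded in modulus by $Cf^\varepsilon$.

Examples are the Laplace and gamma laws, and $\varepsilon=0$. By (N2), if $y$ and $y'$ lie in the same tail,
$$f^\varepsilon(y')\le e^{C|y-y'|}f^\varepsilon(y).\tag{1}$$
Here and below $C,c>0$ do not depend on $n$. Put
$$\ell=\log n,\qquad T=\Big(\frac{\ell}{2\alpha}\Big)^{1/r},\qquad\varphi_n^2=\frac{T^{2s+1}}n,\qquad C_s=\frac1{\pi b^2(2s+1)}.$$
The kernel estimator of Butucea (2004) is
$$\hat f_n(x)=\frac1n\sum_{j=1}^nK_T(x-Y_j),\qquad K_S(t)=\frac1{2\pi}\int_{-S}^S\frac{e^{iut}}{\Phi^\varepsilon(u)}du.$$
Uniformly in $f\in\mathcal A$ and $x$ (see Lemma 2),
$$E_f|\hat f_n(x)-f(x)|^2=\{C_sf^Y(x)+o(1)\}\varphi_n^2,\qquad E_f\|\hat f_n-f\|_2^2=\{C_s+o(1)\}\varphi_n^2.\tag{2}$$

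That paper gives lower bounds of order $\varphi_n^2$ and leaves efficiency open. Its hypotheses perturb a stable law. They use frequencies up to about $T$ when $r\le1$, but only up to about $2^{1/r-1}T$ when $r>1$. We show that this discrepancy reflects a real effect, and we find the correct cut-off between the two values.

**Definition 1.** For $f_0\in\mathcal A$ and $t_n>0$, let
$$\mathcal V_n=\Big\{f\in\mathcal A:\int\big(\sqrt{f^Y}-\sqrt{f_0^Y}\big)^2\le t_n\Big\}.$$
The local minimax risks $\mathcal R_n(x)$ and $\mathcal R_n(\mathbb L_2)$ are the infima, over all estimators $f_n$, of $\sup_{\mathcal V_n}E_f|f_n(x)-f(x)|^2$ and $\sup_{\mathcal V_n}E_f\|f_n-f\|_2^2$. We say that $t_n$ has *exponent* $\gamma\in[0,1]$ if $t_n\to0$, $t_n=n^{-\gamma+o(1)}$ and $nt_n\ge T^{2s+4}$.

For $r>1$, put $q=r/(r-1)\ge2$, write $z=\xi+i\eta$, and let
$$\psi(\eta)=\sup_{v\ge0}(v|\eta|-v^r)=(r-1)(|\eta|/r)^q.$$

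**Definition 2.**

1. A density $f_0$ is *regular* if $f_0>0$, $\|f_0\|_{\mathcal A}^2<L$ and, when $r>1$, the limits $\beta_\pm=-\lim_{x\to\pm\infty}|x|^{-q}\log f_0(x)$ exist and are finite.
2. For $r>1$, a *profile* is a function $w(\xi)=1+\min\{\lambda_\pm|\xi|^q,\gamma\}$, where $\pm$ is the sign of $\xi$, $\lambda_\pm\ge0$ and $0\le\gamma\le1$. A function on $\{\eta\ge0\}$ is *admissible* if it is upper semicontinuous, subharmonic on $\{\eta>0\}$, at most $\psi(\eta)$ everywhere, and at most $-w$ on the real axis. With $U$ the supremum of all admissible functions, set
$$\kappa(w)=\lim_{\eta\downarrow0}\frac{U(i\eta)+1}{\eta}.$$
3. The profile of a regular $f_0$, for exponent $\gamma$, has $\lambda_+=\alpha^{q-1}\beta_+/2$ if $\varepsilon$ is bounded above and $\lambda_+=0$ otherwise. Likewise $\lambda_-=\alpha^{q-1}\beta_-/2$ if $\varepsilon$ is bounded below and $\lambda_-=0$ otherwise. We write $\kappa=\kappa(w)$ for this profile. For $r\le1$ we set $\kappa=1$.

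Our main result is that, for $f_0$ regular and $t_n$ of exponent $\gamma$,
$$\mathcal R_n(x)\sim\kappa^{2s+1}C_sf_0^Y(x)\varphi_n^2,\qquad\mathcal R_n(\mathbb L_2)\sim\kappa^{2s+1}C_s\varphi_n^2.\tag{3}$$
For $r>1$ we have $2^{1/r-1}\le\kappa\le1$, and $\kappa<1$ exactly when $\gamma>0$ and $\lambda_++\lambda_->0$. A single estimator attains (3) for all such $f_0$ and $t_n$, and its risks never exceed (2). The gain therefore needs no prior information on the tails and has no first-order cost elsewhere in the class.

The efficient constant at a fixed point thus depends on the far tails of the data. Informally, a perturbation that escapes detection must be much smaller than $n^{-1/2}$ where observations are rare. For $r>1$ it is an entire function, and the maximum principle turns this smallness into a limit on its frequency near $x$.

The effect occurs at normal laws for $r=2$. It also occurs at totally skewed stable laws of index $r\in(1,2)$, whose light tail has exactly the exponent $q$ (Zolotarev 1986, Section 2.5), when the noise is bounded on that side. For $r<1$ a different improvement is available: the density may vanish on an interval, and positivity then improves the rate.

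The classical theory of deconvolution rates is in Fan (1991). For supersmooth densities see Pensky & Vidakovic (1999), Lacour (2006) and Butucea & Comte (2009). Butucea & Tsybakov (2008) found exact constants when the noise is supersmooth and the bias dominates.

Without noise, efficient estimators of analytic densities were given by Golubev & Levit (1996), Schipper (1996) and, under censoring, Belitser (1998). Artiles (2001) and Efromovich (2008) treat more general infinitely differentiable classes. Kim (2014) proved that the rate of the sinc estimator is optimal for normal mixtures.

To our knowledge, the exact constants previously obtained for these classes, when the variance dominates, all correspond to the cut-off $T$. They are consistent with (3): $\kappa=1$ for $\gamma=0$, so the effect is invisible over fixed neighbourhoods or over the whole class.

We borrow the duality between linear estimators and moduli of continuity (Donoho & Liu 1991), and the use of the van Trees inequality from Golubev & Levit (1996) and Butucea (2004). The maximum principle is used as in the uncertainty principles of Hardy (1933) and Morgan (1934). Our hypotheses come from Hörmander's $\bar\partial$ estimate, and we make them positive with a sum of squares in the manner of Demailly (1992).

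Section 2 constructs the estimators, and Section 3 proves the matching lower bounds.

## 2. EFFICIENT ESTIMATION PROCEDURE

Suppose first that $r>1$. Let $D=\ell/(2T)$, so that $D^q=\alpha^{q-1}\ell/2\to\infty$. If $\|g\|_{\mathcal A}<\infty$, then $g$ is entire, and the Cauchy–Schwarz inequality gives
$$|g(Dz)|^2\le\frac T{2\pi}\|g\|^2_{\mathcal A}\int n^{|v\eta|-|v|^r}dv\le CT(1+|\eta|)^q\,n^{\psi(\eta)}\|g\|^2_{\mathcal A}.\tag{4}$$
For $0<k\le1$, put
$$\chi(t)=n^{-(t/D)^2/2},\qquad M_k=K_T-\chi\cdot(K_T-K_{kT}).$$

List as $(w_i,k_i)$, $i\ge1$, all pairs formed by a profile with rational parameters and a rational $k_i\in(1/2,1)$ with $k_i>\kappa(w_i)$. Let $\Omega_i(y)=n^{w_i(y/D)-1}$. Lemma 3 provides $\delta_i>0$ and functions $J_{i,x}$ which compensate for the term removed from $K_T$. Add an index $i=0$, with $k_0=1$ and $J_{0,x}=0$.

Let $n_0=\lfloor n/\ell\rfloor$. We accept the index $0$, and each $1\le i\le I_n$ such that
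$$\frac1{n_0}\sum_{j\le n_0}\Omega_i(Y_j)\le n^{\delta_i/4}.$$
Let $\hat\imath$ be the first accepted index minimizing $k_i$, and let $\hat k=k_{\hat\imath}$. Define
$$\tilde f_n(x)=\frac1{n-n_0}\sum_{j>n_0}\{M_{\hat k}(x-Y_j)+J_{\hat\imath,x}(Y_j)\},\qquad|x|\le\sqrt D.$$
For $|x|>\sqrt D$, use the same formula with index $0$.

**Theorem 1.** *Let $1<r\le2$ and let $I_n\to\infty$ slowly enough.*

1. *Uniformly in $f\in\mathcal A$ and $x$, the pointwise and $\mathbb L_2$ risks of $\tilde f_n$ exceed those of $\hat f_n$ by at most $o(\varphi_n^2)$.*
2. *For every regular $f_0$, every $t_n$ of exponent $\gamma\in[0,1]$ and every $x$,*
$$\sup_{f\in\mathcal V_n}E_f|\tilde f_n(x)-f(x)|^2\le\{\kappa^{2s+1}C_sf_0^Y(x)+o(1)\}\varphi_n^2,$$
$$\sup_{f\in\mathcal V_n}E_f\|\tilde f_n-f\|_2^2\le\{\kappa^{2s+1}C_s+o(1)\}\varphi_n^2.$$

PROOF. First keep $I_n=I$ fixed and condition on $Y_1,\dots,Y_{n_0}$. By Lemma 3, the bias differs from that of $\hat f_n$ by at most $\sqrt L\,n^{-1/2-\delta_i}$ when $\hat\imath=i\ge1$, and only for $|x|\le\sqrt D$. Its square is therefore $o(\varphi_n^2)$, both pointwise and after integration.

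Let $\mu_i=E_f\Omega_i(Y)$. As $1\le\Omega_i\le n$, Chernoff's inequality shows that an index with $\mu_i>n^{\delta_i/2}$ is accepted with probability at most $\exp\{-n_0\mu_i/(8n)\}\le1/n$, for large $n$. Whatever the value of $\mu_i$, Lemma 3 then gives
$$P_f(\hat\imath=i)\,E_fJ_{i,x}^2(Y)\le P_f(\hat\imath=i)\,n^{-\delta_i}\mu_i\le n^{-\delta_i/2}.$$
So the terms $J$ contribute negligibly to the variance, even after integration over $|x|\le\sqrt D$. By Lemma 2,
$$E_f|\tilde f_n(x)-f(x)|^2\le\{C_sf^Y(x)E_f\hat k^{2s+1}+o(1)\}\varphi_n^2,\qquad |x|\le\sqrt D,\tag{5}$$
$$E_f\|\tilde f_n-f\|_2^2\le C_s\{P_f(|Y|\le\sqrt D)E_f\hat k^{2s+1}+P_f(|Y|>\sqrt D)+o(1)\}\varphi_n^2.\tag{6}$$
For $|x|>\sqrt D$, (5) holds with $1$ in place of $\hat k$. The remainders are uniform in $f$ and $x$, so they still tend to zero if $I_n\to\infty$ slowly enough. Since $\hat k\le1$, part 1 follows.

Uniformly over $\mathcal V_n$, $f^Y\to f_0^Y$ in $\mathbb L_1$. The convergence also holds in the supremum norm, because these densities share a Lipschitz constant. This proves part 2 when $\kappa=1$.

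Let $\kappa<1$. By Lemma 1, we can choose $i$ with $k_i$ arbitrarily close to $\kappa$, with $\gamma_i\le\gamma$, and with each $\lambda_{i,\pm}$ either zero or smaller than $\lambda_\pm$. Now
$$\Omega_i(y)\le\exp(2\alpha^{1-q}\lambda_{i,\pm}|y|^q).$$
On a side where the coefficient of $|y|^q$ is nonzero, it is smaller than $\beta_\pm$ and the noise is bounded. Hence $E_{f_0}\Omega_i(Y)\le C$. From $f^Y\le2f_0^Y+2(\sqrt{f^Y}-\sqrt{f_0^Y})^2$ we obtain
$$\sup_{\mathcal V_n}\mu_i\le C+2n^\gamma t_n=n^{o(1)}.$$
By Markov's inequality, $i$ is accepted with probability tending to one, uniformly on $\mathcal V_n$. Now (5) and (6) give part 2. □

REMARK 1. The gain carries over to confidence intervals. With probability tending to one, $\hat\imath$ is $0$ or an index with $\mu_i\le n^{\delta_i/2}$. For such an index the bias and the terms $J$ are negligible, while $M_{k_i}(x-Y)$ has bounded mean and is $O(T^{s+1})$. By Lemma 2 and the Berry–Esseen inequality, for slowly growing $I_n$,
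$$\frac{\tilde f_n(x)-f(x)}{\varphi_n\{C_s\hat k^{2s+1}f^Y(x)\}^{1/2}}$$
is asymptotically standard normal, uniformly over all $f\in\mathcal A$ with $f^Y(x)$ bounded away from zero.

**Corollary 1.** *Let $r=2$ and $\gamma=1$. Let $f_0$ be normal with variance $\alpha/\rho$, where $0<\rho<1/2$, and suppose $\|f_0\|^2_{\mathcal A}<L$. If the noise is bounded on exactly $j\in\{0,1,2\}$ sides then, for every $h>0$,*
$$\left(\frac{\sqrt{\rho(1-\rho)}}{\arcsin\sqrt\rho}\right)^{1/2}\le\kappa\le\frac{h+h^{-1}}2-\frac{j\rho h}{\pi^2}\int_0^{\pi/(h\sqrt\rho)}\frac{t\,dt}{e^t-1}.$$

Take $h=\pi\sqrt2/4$ and $\rho$ close to $1/2$. Without noise we get $0.797<\kappa<0.831$. The Laplace law and the gamma law of shape $2$ both have $|\Phi^\varepsilon(u)|=(1+u^2)^{-1}$, so $\hat f_n$ has the same $\mathbb L_2$ risk under both. It is efficient under the first, whereas under the second $\kappa^5<0.66$.

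PROOF. Here $\psi(\eta)=\eta^2/4$, and $\lambda_\pm=\rho/4$ on each bounded side. The upper bound is (7) below with width $2h$, after an integration by parts.

For the lower bound, call the left side $k$. Put $c_0^2=\rho(1-\rho)$ and $\zeta=z/2=x+iy$. On the region $y\ge0$, $(1-\rho)y^2-\rho x^2\le k^2$, consider the harmonic function
$$W=-1-\rho\operatorname{Re}\zeta^2+2\operatorname{Im}\int_0^\zeta(k^2+c_0^2t^2)^{1/2}dt.$$
Squaring shows that $(k^2+c_0^2\zeta^2)^{1/2}$ equals $(1-\rho)y+i\rho x$ on the bounding hyperbola, and has real part at least $(1-\rho)y$ in the region. Thus $\nabla W=\nabla(y^2)$ on the hyperbola, and $\partial_yW\ge2y$ below it. At the vertex,
$$W-y^2=-1+(k^2/c_0)\arcsin\sqrt\rho=0.$$
So $W=y^2$ on the hyperbola and $W\le y^2$ below it. Extended by $y^2$ above the hyperbola, $W$ is $C^1$ and subharmonic. It is admissible, $W(0)=-1$ and $\partial_\eta W(0)=k$. □

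We turn to $r<1$. There is a smooth $\omega\ge0$, supported in $[-1,1]$, with $\omega(0)=1$ and $|\Phi^\omega(u)|\le C\exp(-|u|^{r'})$ for some $r'\in(r,1)$ (Ingham 1934). Let $\omega_i(y)=\omega(i(y-x))$, $i=1,2,\dots$, and let $\omega_i^*$ be the bounded function with Fourier transform $\Phi^{\omega_i}(u)/\Phi^\varepsilon(-u)$. Define
$$B_i=\frac T{\pi n}\sum_{j=1}^n\omega_i^*(Y_j),\qquad\check f_n(x)=\big(\min\{\hat f_n(x),B_1,\dots,B_{I_n}\}\big)_+.$$

**Theorem 2.** *Let $r<1$ and $s>1/2$, and let $I_n\to\infty$ slowly enough. Uniformly on $\mathcal A$, the pointwise risk of $\check f_n$ exceeds that of $\hat f_n$ by at most $o(\varphi_n^2)$. If $f_0\in\mathcal A$ vanishes near $x$ and $t_n\ge1/n$, then*
$$\sup_{f\in\mathcal V_n}E_f|\check f_n(x)-f(x)|^2=O\big(\min\{T^2t_n,\varphi_n^2\}\big).$$

PROOF. Since $|u|^r$ is subadditive, $\|\omega_ig\|_{\mathcal A}\le C_i\|g\|_{\mathcal A}$. Apply Fourier inversion to $\omega_if\ge0$ and split the integral at $|u|=T$:
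$$f(x)\le\frac T\pi\int\omega_if+C_i(T/n)^{1/2}=E_fB_i+C_i(T/n)^{1/2}.$$
Therefore $E_f(f(x)-B_i)_+^2\le C_iT^2/n=o(\varphi_n^2)$. The first assertion follows from
$$|\check f_n(x)-f(x)|\le|\hat f_n(x)-f(x)|+\sum_{i\le I_n}(f(x)-B_i)_+.$$

Now choose $i$ with $\omega_if_0=0$. On $\mathcal V_n$,
$$\int\omega_if=\int\omega_i^*(f^Y-f_0^Y)\le C\sqrt{t_n}.$$
Hence $f(x)^2+E_fB_i^2\le CT^2t_n$. For large $n$ we have $0\le\check f_n(x)\le|B_i|$, which completes the proof. □

**Lemma 1.** *Let $r>1$, let $w$ be a profile, and extend $U$ by $U(\bar z)=U(z)$.*

1. *$U$ is continuous on $\{|\eta|<r\}$, and $U(\xi+i\eta)\to-w(\xi)$ uniformly in $\xi$ as $\eta\to0$. The limit $\kappa(w)$ exists, and $U(z)=-w(\xi)+\{\kappa(w)+o(1)\}|\eta|$ as $z\to0$.*
2. *$\kappa(w)$ is continuous in $(\lambda_-,\lambda_+,\gamma)$. For every $h>0$,*
$$\kappa(w)\le\frac{1+\psi(h)}h-\frac\pi{4h^2}\int\frac{w(\xi)-1}{\sinh^2(\pi\xi/2h)}d\xi.\tag{7}$$
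*Moreover $\kappa(w)\le1$, with equality if and only if $w\equiv1$.*
3. *If $w$ is the profile of a regular density, then $U$ is subharmonic on $\mathbb C$ and $\kappa\ge2^{1/r-1}$. There is also a continuous subharmonic $H$ on $\mathbb C$, even in $\eta$ and positively homogeneous of degree $q$, with $H\le\psi/2$ and $H-1\le U$.*

PROOF. 1. Let $P$ denote the Poisson integral of the upper half-plane. The function $-Pw$ is admissible. The maximum principle in the strip $0\le\eta\le r$ gives
$$0\le U+Pw\le C\eta,\qquad U\le-1+\eta\le\psi(\eta).$$
By the first bound, the upper semicontinuous regularization of $U$ is admissible, so it equals $U$. By the second, Poisson modification inside the strip preserves admissibility, so $U$ is harmonic there. As $w$ is bounded and Lipschitz, the continuity and the uniform convergence follow.

By reflection, $(U+Pw)(z)/\eta$ has a limit as $z\to0$. So does
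$$\frac{Pw(z)-w(\xi)}\eta=\frac1{2\pi}\int\frac{w(\xi+t)+w(\xi-t)-2w(\xi)}{t^2+\eta^2}dt,$$
by dominated convergence, because $w'$ is Lipschitz near $0$.

2. If $V$ is admissible for $w$, then $V-P|w-\tilde w|$ is admissible for $\tilde w$. Hence
$$|\kappa(w)-\kappa(\tilde w)|\le\frac1\pi\int|w-\tilde w|\,\xi^{-2}d\xi,$$
which gives the continuity.

On $0<\eta<h$, $U$ is at most the bounded harmonic function with boundary values $-w$ and $\psi(h)$. The Poisson kernel of the lower edge at $i\eta$, divided by $\eta$, tends to $\pi/\{4h^2\sinh^2(\pi\xi/2h)\}$. This proves (7). For $h=r$, the first term of (7) equals $1$. Finally, $-1+\eta$ is admissible when $w\equiv1$.

3. By (4), $f_0$ is an entire function with $\log|f_0(z)|\le C(1+|z|^q)$. Its normalized indicator
$$H(z)=\frac{\alpha^{q-1}}2\limsup_{t\to\infty}t^{-q}\log|f_0(tz)|$$
is therefore finite, continuous and subharmonic (Levin 1996, Lecture 8). By (4), $H\le\psi/2$, and on the real axis $H(\xi)=-\alpha^{q-1}\beta_\pm|\xi|^q/2$.

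Since $\psi(\eta)\ge2^{1/r}\eta-2$, the function $H-1+2^{1/r-1}\eta$ is admissible. This gives $H-1\le U$ and the bound on $\kappa$.

It remains to check the submean inequality at a real point $\zeta$. It suffices to find a subharmonic function on $\mathbb C$ which is at most $U$ and equals $-w(\zeta)$ at $\zeta$. If $w(\zeta)=1+\gamma$, take the constant $-1-\gamma$. Otherwise, take $H-1$ if $\zeta=0$ or if $\lambda_\pm>0$ on the side of $\zeta$. In the remaining case take $H(\cdot-\zeta)-1$. Each of these functions is even in $\eta$ and admissible. □

**Lemma 2.** *Fix $k\in(0,1]$, taking $k=1$ and $M_1=K_T$ if $r\le1$. Uniformly in $f\in\mathcal A$, in $x$, and in sets $S$ that are intervals or complements of intervals,*
$$T^{-2s-1}E_fM_k^2(x-Y)=C_sk^{2s+1}f^Y(x)+o(1),$$
$$T^{-2s-1}\int_SE_fM_k^2(x-Y)dx=C_sk^{2s+1}P_f(Y\in S)+o(1).$$
*The squared bias of $\hat f_n$ is $o(\varphi_n^2)$ for both risks, and (2) holds.*

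PROOF. The Fourier transform of $T^{-s-1}K_{kT}(\cdot/T)$ is $1_{\{|v|\le k\}}T^{-s}/\Phi^\varepsilon(Tv)$. By (N1), it converges boundedly almost everywhere to a function of modulus $1_{\{|v|\le k\}}|v|^s/b$. Also $\chi(t/T)=\exp(-2t^2/\ell)\to1$.

So $T^{-s-1}M_k(\cdot/T)$ converges in $\mathbb L_2$, and $T^{-2s-1}M_k^2$ is an approximate identity with limiting mass $C_sk^{2s+1}$. The densities $f^Y$ are uniformly bounded and uniformly Lipschitz, which gives both formulas.

The squared bias of $\hat f_n$ is at most $C\int_{|u|>T}e^{-2\alpha|u|^r}du=O(T^{1-r}/n)$ pointwise, and at most $L/n$ in $\mathbb L_2$. As $E_f\hat f_n$ is bounded in both norms, (2) follows. □

**Lemma 3.** *Let $r>1$, let $w$ be a profile and let $\max\{\kappa(w),0\}<k\le1$. There are $\delta>0$ and, for large $n$, jointly continuous real functions $J_x(y)$, $|x|\le\sqrt D$, such that $J_x^2(y)\le n^{w(y/D)-1-\delta}$ and*
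$$\sup_{f\in\mathcal A}\big|E_f\{M_k(x-Y)+J_x(Y)-K_T(x-Y)\}\big|\le\sqrt L\,n^{-1/2-\delta}.$$

PROOF. Equip the real functions of finite $\mathcal A$-norm with the Hilbert norm
$$N(G)^2=\int G^2(y)n^{w(y/D)}dy+\|G\|^2_{\mathcal A}.$$
Let $N(G)\le1$. All estimates below are uniform in $G$.

For each $j$ we have $\|G^{(j)}\|_\infty\le C_j$. Comparing $G$ with its Taylor polynomial, and using the equivalence of norms on polynomials of degree less than $j$, we get
$$|G(y)|\le C_j\{h^{-1/2}\|G\|_{\mathbb L_2[y,y+h]}+h^j\},\qquad0<h\le1.$$
Take $h=n^{-1/j}$. Since $w$ is Lipschitz, $w\le2$ and $j$ is arbitrary,
$$|G(D\xi)|^2\le n^{-w(\xi)+o(1)}\quad\text{uniformly in }\xi.\tag{8}$$
By (4) and (8), $\ell^{-1}\log\{|G(Dz)|^2|z+i|^{-q}\}$ becomes admissible after subtracting a constant $o(1)$. Hence $|G(Dz)|^2\le n^{U(z)+o(1)}$ for $|z|\le1$.

Choose $k'\in(\kappa(w),k)$. Then choose $0<d\le\min\{1,(k-k')/2\}$ such that $U\le-1+k'|\eta|$ on $|z|\le d$. For $k\le|v|\le1$, consider
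$$\int_{\mathbb R}G(Dz)\chi(x-Dz)e^{-iTDvz}dz.$$
Replace $[-d,d]$ by the half of the circle $|z|=d$ on which $v\eta\le0$. There, since $x/D\to0$, the squared modulus of the integrand is at most
$$n^{-1-(k-k')|\eta|+\eta^2-\xi^2+o(1)}\le n^{-1-d^2+o(1)}.$$
On the rest of the real line, use (8) and the decay of $\chi$. The modulus of the integral is thus at most $n^{-1/2-d^2/2+o(1)}$.

Integrating over the frequencies $kT\le|u|\le T$, we find that the functional
$$\Lambda_x(G)=\int G(y)\,\chi(x-y)(K_T-K_{kT})(x-y)\,dy$$
has norm at most $n^{-1/2-\delta}$, with $\delta=d^2/3$. Let $G_x$ be its Riesz representative, which depends continuously on $x$, and set $J_x(y)=G_x(y)n^{w(y/D)}$. The bound on $J_x^2$ follows from (8) applied to $n^{1/2+\delta}G_x$. The other bound follows from
$$\Lambda_x(f^Y)-\int J_xf^Y=\langle G_x,f^Y\rangle_{\mathcal A},\qquad\|f^Y\|_{\mathcal A}\le\sqrt L.\qquad\square$$

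## 3. LOCAL LOWER BOUNDS

We need hypotheses that oscillate at every frequency below $\kappa T$, remain nonnegative, and cannot be detected in the tails.

For $r>1$, let $f_*=f_0+(t_n/\ell)f_1$, where $f_1$ is the density proportional to
$$\frac{\sin^2x}{x^2}+\frac{\sin^2(x-1)}{(x-1)^2}.$$
Note that $\|f_1\|_{\mathcal A}<\infty$ and $f_1(x)\ge c/(1+x^2)$. For $r\le1$, let $f_*=f_0$. For integrable $g$, put
$$\|g\|_*^2=\int\frac{(g^Y)^2}{f_*^Y},\qquad g^\circ=g-f_0\int g.$$
For large $n$ we have $\|f_0\|_*\le1$, $|\int g|\le2\|g\|_*$ and $\|g^\circ\|_*\le3\|g\|_*$. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-N})$ for every $N$.

**Theorem 3.** *Let $0<r\le2$, let $f_0$ be regular and let $t_n$ have exponent $\gamma\in[0,1]$. For every $x$,*
$$\liminf_{n\to\infty}\varphi_n^{-2}\mathcal R_n(x)\ge\kappa^{2s+1}C_sf_0^Y(x),\qquad\liminf_{n\to\infty}\varphi_n^{-2}\mathcal R_n(\mathbb L_2)\ge\kappa^{2s+1}C_s.$$
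*Hence (3) holds. It is attained by $\tilde f_n$ if $r>1$ and by $\hat f_n$ if $r\le1$.*

PROOF. Fix $0<k<\kappa$ and $R,B>0$. Fix a real Schwartz function $p\ne0$ whose Fourier transform has compact support in $\{0<|v|<k\}$. With the functions of Lemma 5, define
$$f_\theta=f_0+\Delta_\theta^\circ,\qquad\Delta_\theta=(f_*-f_0)+c_n+\sum_{|j|\le RT}\theta_jg_j,\qquad|\theta_j|\le\tau=B\varphi_n.$$
By that lemma, uniformly in $\theta$,
$$\|\Delta_\theta\|_*^2\le C(t_n/\ell+1/n+T^2\varphi_n^2)=o(t_n).$$
In particular $\int\Delta_\theta\to0$. The lemma then gives $\|f_\theta-f_0\|_{\mathcal A}\to0$ and $f_\theta\ge\{1-o(1)\}f_*$, so $f_\theta$ is a density in $\mathcal A$. It lies in $\mathcal V_n$ because
$$\int\big(\sqrt{f_\theta^Y}-\sqrt{f_0^Y}\big)^2\le\int\frac{(f_\theta^Y-f_0^Y)^2}{f_\theta^Y}\le2\|\Delta_\theta^\circ\|_*^2=o(t_n).$$

Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$, whose Fisher information is $\pi^2/\tau^2$. Let $\mathcal B_n(x)$ be the Bayes risk for estimating $f_\theta(x)$. The prior does not depend on $x$, so
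$$\mathcal R_n(x)\ge\mathcal B_n(x),\qquad\mathcal R_n(\mathbb L_2)\ge\int_{-R}^R\mathcal B_n(x)dx.$$

Fix $|x|<R$, and put $p_j=p(j-Tx)$ and $g=\sum p_jg_j$. The derivative of $f_\theta$ in the direction $(p_j)$ is $g^\circ$. The van Trees inequality (Gill & Levit 1995) in this direction reads
$$\mathcal B_n(x)\ge\frac{g^\circ(x)^2}{n\sup_\theta\int\{(g^\circ)^Y\}^2/f_\theta^Y+\pi^2\tau^{-2}\sum p_j^2}.\tag{9}$$
Here $\sum p_j^2\le C$. By Lemma 4, part 4 of Lemma 5 and the bound $f_\theta\ge\{1-o(1)\}f_*$,
$$\liminf_{n\to\infty}\varphi_n^{-2}\mathcal B_n(x)\ge p(0)^2\left\{\frac{b^2}{2\pi f_0^Y(x)}\int\frac{|\Phi^p(v)|^2}{|v|^{2s}}dv+\frac C{B^2a(x)^2}\right\}^{-1}.$$
For the $\mathbb L_2$ risk, integrate this bound using Fatou's lemma.

Now let $B\to\infty$, and let $\Phi^p$ increase to $|v|^{2s}1_{\{0<|v|<k\}}$. The right side tends to $k^{2s+1}C_sf_0^Y(x)$. Letting $k\uparrow\kappa$ and $R\to\infty$ finishes the proof. □

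**Theorem 4.** *Let $r<1$ and $s>1/2$, and suppose that the noise density is positive almost everywhere. Let $f_0$ be a density with $\|f_0\|^2_{\mathcal A}<L$ that vanishes near $x$. For $t_n\ge1/n$,*
$$\mathcal R_n(x)\asymp\min\{T^2t_n,\varphi_n^2\}.$$
*For $t_n\asymp1/n$, the local rate is thus $(\log n)^{2/r}/n$, whatever the value of $s>1/2$.*

PROOF. The upper bound is Theorem 2. Take a Schwartz function $m\ge0$ with $m(0)=1$ and spectrum in $[-1/8,1/8]$, and let $p(t)=m(t)\cos(t/2)$. For $|\theta|\le\tau=c_1\min\{T\sqrt{t_n},\varphi_n\}$, set
$$\Delta_\theta(y)=\omega(y-x)\,(\tau m+\theta p)(T(y-x))\ge0,\qquad f_\theta=f_0+\Delta_\theta^\circ.$$
Then $\int\Delta_\theta\le C\tau/T$ and $\|\Delta_\theta\|_{\mathcal A}\le C\tau n^{(5/8)^r/2}\to0$. So, for large $n$, $f_\theta\in\mathcal A$ and $f_\theta\ge f_0/2$.

The density $f_0^Y$ is positive and continuous. Since $s>1/2$, the noise density is in $\mathbb L_2$, and so $\|\Delta_\theta^Y\|_2\le C\int\Delta_\theta$. Outside a fixed compact set, (1) gives $\Delta_\theta^Y\le Cf_0^Y\int\Delta_\theta$. Hence $\|\Delta_\theta\|_*\le C\tau/T$, and $f_\theta\in\mathcal V_n$ if $c_1$ is small.

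We have $\partial_\theta f_\theta(x)=1$, and by Lemma 4 the Fisher information of one observation is $O(T^{-2s-1})$. The one-dimensional form of (9) gives $\mathcal R_n(x)\ge(C\varphi_n^{-2}+\pi^2\tau^{-2})^{-1}\ge c\tau^2$. □

**Lemma 4.** *Let $f_0\in\mathcal A$ satisfy $f_0^Y>0$. Let $g(y)=a(y)p(T(y-x))$, where $a$ is smooth with compact support and $p$ is a Schwartz function with compact spectrum not containing $0$, both real. Then $\int g=O(T^{-\infty})$ and*
$$T^{2s+1}\int\frac{(g^Y)^2}{f_0^Y}\to\frac{a(x)^2b^2}{2\pi f_0^Y(x)}\int\frac{|\Phi^p(v)|^2}{|v|^{2s}}dv.$$

PROOF. The function $g(x+t/T)=a(x+t/T)p(t)$ tends to $a(x)p(t)$ in $\mathbb L_2$. As $\Phi^a$ decays rapidly, its Fourier transform is $O(T^{-\infty})$ on a fixed neighbourhood of $0$. This proves the first assertion.

With (N1), it also shows that $T^sg^Y(x+\cdot/T)$ converges in $\mathbb L_2$, to a function whose Fourier transform has modulus $b|a(x)\Phi^p(v)||v|^{-s}$. The integral over any compact neighbourhood of $x$ therefore has the stated limit.

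For large $|y|$, integrate $g^Y(y)=\int p(T(t-x))a(t)f^\varepsilon(y-t)dt$ by parts $\nu$ times, using the Schwartz primitives of $p$. By (N2) and (1), $|g^Y(y)|\le CT^{-\nu-1}f_0^Y(y)$. These values of $y$ contribute $O(T^{-2\nu-2})=o(T^{-2s-1})$. □

**Lemma 5.** *In the setting of Theorem 3, fix $k$, $R$ and $p$ as in its proof. There are real integrable functions $g_j$, $|j|\le RT$, and $c_n\ge0$ such that:*

1. *$\|c_n\|_{\mathcal A}+\varphi_n\sum\|g_j\|_{\mathcal A}\to0$;*
2. *$\|c_n\|_*^2=o(1/n)$ and $\max_j\|g_j\|_*\le C$;*
3. *$\varphi_n\sum|g_j|\le o(1)(f_*+c_n)$, uniformly on $\mathbb R$;*
4. *for each fixed $|x|<R$,*
$$\sum_jp(j-Tx)g_j(y)=a(y)p(T(y-x))+e_n(y),$$
*where $e_n(x)\to0$, $\|e_n\|_*=O(T^{-\infty})$, and $a$ is smooth, compactly supported and independent of $n$. Here $a(x)=f_0(x)$ if $r\le1$, and $a(x)=1$ if $r>1$.*

PROOF. Choose a real Schwartz function $m$ with spectrum in $(-k,k)$, such that $\Phi^m=1$ on a neighbourhood of the support of $\Phi^p$. Since $k<\pi$, Poisson summation gives
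$$\sum_{j\in\mathbb Z}p(j-Tx)m(t-j)=p(t-Tx).\tag{10}$$
The terms with $|j|>RT$ contribute $O(T^{-\infty})$, uniformly in $t$.

If $r\le1$, take $g_j(y)=f_0(y)m(Ty-j)$ and $c_n=0$. Subadditivity of $|u|^r$ gives $\|g_j\|_{\mathcal A}\le Cn^{k^r/2}$, hence part 1. Parts 2 and 3 follow from $|g_j|\le Cf_0$. For part 4, let $a$ be $f_0$ times a cut-off equal to $1$ near $x$. Then (10) gives $|e_n|\le O(T^{-\infty})f_0$.

From now on, $r>1$.

*Step 1: a subharmonic weight.* Choose $\sigma>0$ and $k'$ with $k<k'<(1-4\sigma)\kappa$. With $H$ from Lemma 1, set
$$V=(1-4\sigma)U+4\sigma(H-1)+Z,\qquad Z(z)=\sigma|\eta|-\log\big|1+\sigma|\eta|-i\sigma\xi\big|.$$
The function $Z$ is harmonic off the real axis, and $\partial_\eta Z(\xi+i0)\ge0$. So $Z$ and $V$ are subharmonic on $\mathbb C$. Both $H$ and $Z$ are $O(|z|^2)$ near $0$. Hence, by Lemma 1, on some disc $|z|\le d_0\le1$,
$$V(z)\ge-1+k'|\eta|-C_1|z|^2.\tag{11}$$

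Let $V^\sharp(z)$ be the supremum of $V$ over the disc of radius $1/\ell$ about $z$, and put
$$\Gamma(z)=n^{V^\sharp(z)}(1+|z|)^{12}.$$
From $U\le\psi$, $H\le\psi/2$ and $|\eta|\le\psi+1$ we get
$$V\le(1-\sigma)\psi-3\sigma-\tfrac12\log(1+\sigma^2|z|^2).$$
For large $n$, therefore,
$$\Gamma(z)\le Cn^{(1-\sigma/2)\psi(\eta)-2\sigma}(1+|z|)^{-4}.\tag{12}$$

From $V\le U+Z$ we get $V^\sharp(\xi)\le-w(\xi)-\frac12\log(1+\sigma^2\xi^2)+o(1)$, uniformly in real $\xi$. Define $\xi_0>0$ by $\log(1+\sigma^2\xi_0^2)=12$. Then
$$\Gamma(\xi)\le n^{-w(\xi)+o(1)}\ \text{ for all }\xi,\qquad\Gamma(\xi)\le n^{-4+o(1)}(1+|\xi|)^{-8}\ \text{ for }|\xi|\ge\xi_0.\tag{13}$$

We shall use two consequences of these bounds.

(i) *If $g$ is entire and $|g(Dz)|^2\le\Gamma(z)$, then $\|g\|^2_{\mathcal A}\le n^{-\sigma}$ for large $n$.*

Indeed, shift the line of integration in the Fourier transform and optimize its height. By (12),
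$$|\Phi^g(Tv)|^2\le CD^2n^{-2\sigma-(1-\sigma/2)^{1-r}|v|^r}.$$
The claim follows, since $e^{2\alpha|Tv|^r}=n^{|v|^r}$ and $(1-\sigma/2)^{1-r}>1$.

(ii) *If $|g(D\xi)|^2\le\Gamma(\xi)$ on $\mathbb R$, then $\|g\|_*^2\le n^{-1+o(1)}$.*

To see this, let $Q_j=\sup_y1_{[j,j+1]}^Y(y)/f_*^Y(y)$, so that
$$\|g\|_*\le\sum_{j\in\mathbb Z}Q_j^{1/2}\sup_{[j,j+1]}|g|.$$
The term $f_1$ in $f_*$ gives $Q_j\le n^{\gamma+o(1)}(1+j^2)$. We also have $Q_j\le1/\min_{[j,j+1]}f_0$.

If the noise is unbounded above, then moreover $Q_j\le Ce^{Cj}$ for $j\ge0$. Indeed, for $-y_0-1\le y\le j+y_0+1$, (1) gives $f_0^Y(y)\ge ce^{-Cj}$. For all other $y$, it gives
$$1^Y_{[j,j+1]}(y)\le e^{Cj}1^Y_{[0,1]}(y)\le Ce^{Cj}f_0^Y(y).$$
The same argument applies to $j<0$ if the noise is unbounded below.

Since $D=o(\ell)$, these bounds together yield $Q_j\le n^{w(j/D)-1+o(1)}$, uniformly for $|j|\le\xi_0D+1$. By (13), these $O(D)$ indices contribute at most $n^{-1/2+o(1)}$ to the sum. The others contribute at most $n^{-3/2+o(1)}$. This proves (ii).

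*Step 2: the functions $g_j$.* We use Theorem 4.4.2 of Hörmander (1990): if $\phi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\phi}<\infty$, the equation $\bar\partial S=F$ has a solution with
$$\int|S|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\phi}.$$
For smooth $F$, the Cauchy–Pompeiu formula gives $|S(z)|\le C\{\ell\|S\|_2+\ell^{-1}\|F\|_\infty\}$, with norms taken over the disc of radius $1/\ell$ about $z$. Consequently, if $W$ is subharmonic and $F$ is smooth with support in a fixed bounded set, there is a solution for which
$$|F|^2\le n^W\quad\Longrightarrow\quad|S(z)|^2\le C\ell^2(1+|z|)^4n^{W^\sharp(z)}.\tag{14}$$

Fix $\beta>\max\beta_\pm$ and $A\ge\max\{C_1+1,4\alpha^{q-1}\beta\}$. Choose $0<d\le d_0/2$ with $2d(A+C_1+1)\le k'-k$. Let $\Theta$ be smooth and radial, with $0\le\Theta\le1$, equal to $1$ on $|z|\le d$ and supported in $|z|\le2d$. Put
$$m_n(t)=m(t)e^{-2At^2/\ell},\qquad F_j(z)=m_n(TDz-j).$$
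Recall that $TD=\ell/2$, and that $j/(TD)\to0$ uniformly in $|j|\le RT$. By (11), on $|z|\le2d$,
$$|F_j(z)|^2\le n^{k|\eta|+A\eta^2-A\xi^2+o(1)}\le n^{1+V(z)-|z|^2+o(1)}.$$

By (14), the equation $\bar\partial S_j=F_j\bar\partial\Theta$ has a solution with
$$|S_j|^2\le n^{1-d^2+o(1)}\Gamma.\tag{15}$$
Averaging $S_j(z)$ with $\overline{S_j(\bar z)}$, we may assume that $S_j$ is real on $\mathbb R$. Define the entire function $g_j$ by
$$g_j(Dz)=\Theta(z)F_j(z)-S_j(z).$$
It satisfies $|g_j(Dz)|^2\le n^{1+o(1)}\Gamma(z)$. By (i) and (ii),
$$\|g_j\|^2_{\mathcal A}\le n^{1-\sigma+o(1)},\qquad\|S_j(\cdot/D)\|_*^2\le n^{-d^2+o(1)}.\tag{16}$$

For $2R\le|y|\le D$, the Gaussian factor in $F_j(y/D)$ is at most
$$\exp\{-A\ell y^2/(8D^2)\}\le\exp(-\beta|y|^q)\le Cf_0(y),$$
where we used $q\ge2$. On $[-2R,2R]$, $f_0$ is bounded below. So, for all real $y$,
$$|(\Theta F_j)(y/D)|\le C|m(Ty-j)|f_0(y).\tag{17}$$
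The assertions about $g_j$ in parts 1 and 2 follow from (16) and (17).

For part 4, note that $\Phi^{m_n}$ is $\Phi^m$ convolved with a centred normal density of variance $4A/\ell$. It equals $1+O(n^{-c})$ on the support of $\Phi^p$. It is $O(n^{-cj^2})$ on the translate of that support by $2\pi j$, $j\ne0$. Hence (10) holds with $m_n$ in place of $m$, up to a uniform error $O(n^{-c})$.

Take $a=1$ on $[x-1,x+1]$, with support in $[x-2,x+2]$. Use this form of (10) for $|y-x|\le1$. For $|y-x|>1$, use (17) and the rapid decay of $p$ and $m$. We obtain
$$\Big|\sum_jp(j-Tx)(\Theta F_j)(y/D)-a(y)p(T(y-x))\Big|\le O(T^{-\infty})f_0(y).$$
By (13), (15) and (16), the terms $S_j$ contribute $O(n^{-c})$, both at $x$ and in $\|\cdot\|_*$. This proves part 4.

*Step 3: the function $c_n$.* We need a nonnegative entire function that dominates the remainders $\varphi_nS_j$. For real $|\zeta|\le\xi_0$, put
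$$E_\zeta(z)=n^{V(\zeta)/4}\Theta(\ell(z-\zeta))-(z-\zeta)S(z),\qquad\bar\partial S=n^{V(\zeta)/4}\,\frac{\bar\partial[\Theta(\ell(z-\zeta))]}{z-\zeta}.$$
We choose $S$ by (14) with $W=V/2+o(1)$, which is possible because $V$ is continuous near the real axis. Then $E_\zeta$ is entire and, uniformly in $\zeta$,
$$E_\zeta(\zeta)=n^{V(\zeta)/4},\qquad|E_\zeta|^2\le n^{o(1)}\Gamma^{1/2}.$$

Let $\delta=d^2/5$. Cauchy's inequality on discs of radius $1/\ell$ gives $|E_\zeta'(\xi)|\le n^{V(\zeta)/4+o(1)}$ for $|\xi-\zeta|\le n^{-\delta}$. For these $\xi$, therefore, $|E_\zeta(\xi)|^2\ge n^{V(\xi)/2-o(1)}$.

Let $\zeta$ run through an $n^{-\delta}$-net of $[-\xi_0,\xi_0]$ with $O(n^\delta)$ points, and set
$$c_n(Dz)=n^{-2\delta}\sum_\zeta E_\zeta(z)\overline{E_\zeta(\bar z)}.$$
This function is entire, nonnegative on $\mathbb R$, and satisfies $|c_n(Dz)|^2\le n^{-2\delta+o(1)}\Gamma(z)$. By (i) and (ii), parts 1 and 2 are complete.

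For $|\xi|\le\xi_0$, we have $c_n(D\xi)\ge n^{V(\xi)/2-2\delta-o(1)}$. Hence, by (15),
$$\varphi_n\sum_j|S_j(\xi)|\le n^{V(\xi)/2-5\delta/2+o(1)}\le o(1)\,c_n(D\xi).$$
For $|\xi|>\xi_0$, (13) and (15) bound the same sum by
$$n^{-2+o(1)}(1+|\xi|)^{-4}\le o(1)\,(t_n/\ell)f_1(D\xi).$$
Together with (17), this proves part 3. □
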